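# A Log-Concavity Dichotomy for Linear Contextual Bandits with Adaptive Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic linear contextual bandits in dimension $d$, with $K$ actions per round and $T$ rounds. For $K\le d$, Jin recently showed that adaptive menus raise the minimax regret from $\widetilde\Theta(\sqrt{dT})$ to $\widetilde\Theta(K^{1/4}\sqrt{dT})$. The adversary in that lower bound builds the menus from the unknown parameter. We ask whether the rate improves when the menus are a known deterministic function of the history and the coordinates of the parameter are i.i.d. from a known bounded law $P$.

The answer depends only on whether $P$ is log-concave. If it is, Thompson sampling has Bayesian regret $\widetilde O(\sqrt{dT})$. For every other $P$, and for $T\ge d^2\operatorname{polylog}d$, we construct a menu rule against which every learner has Bayesian regret $\widetilde\Omega(\min\{K,d\}^{1/4}\sqrt{dT})$. For polynomially large $K$, this matches Jin's upper bound up to logarithmic factors, so no intermediate rate occurs. For example, when $K=d$, the uniform prior on a cube has rate $\sqrt{dT}$ and the uniform prior on its vertices has rate $d^{3/4}\sqrt T$.

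## 1 Introduction

In a linear contextual bandit, a learner repeatedly picks one of $K$ feature vectors and observes a noisy reward whose mean is linear in an unknown $\theta\in\mathbb R^d$. The achievable regret depends on how these menus are generated.

Two worst-case settings are well understood. If the menus are fixed in advance, the rate is $\sqrt{dT}$ up to logarithms [2]. If they may depend on $\theta$ and on the history, Jin [1] proved that it is $K^{1/4}\sqrt{dT}$ for $K\le d$ and $T\ge d^2$.

Bayesian analyses use a third setting, in which $\theta$ has a known prior and the menus depend on the history but not on $\theta$ [6, 8]. Here a Gaussian prior admits regret $\widetilde O(\sqrt{dT})$. The lower bound of [1] also starts from a Gaussian prior, so its adversary's access to $\theta$ is essential. This raises the following question.

> If the menus depend only on the history, for which priors can the factor $K^{1/4}$ be removed? Is it enough that the coordinates are independent, bounded and have a smooth density?

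We settle the first question for i.i.d. bounded coordinates, and the answer to the second is no.

1. **Laws that are not log-concave (Theorem 1).** For every such law, a deterministic rule, announced to the learner, forces Bayesian regret $\widetilde\Omega(\min\{K,d\}^{1/4}\sqrt{dT})$. This is our main result.
2. **Log-concave laws (Theorem 3).** Thompson sampling has Bayesian regret $O(\log K\sqrt{dT\log T})$ against every such rule. This is a short extension of known arguments.

**Table 1.** Regret for $C\le K\le d$ and $T\ge d^2\log^Cd$.

| Result | Menus depend on | Parameter | Regret |
|---|---|---|---|
| SupLinUCB [2] | fixed in advance | worst case | $\widetilde O(\sqrt{dT})$ |
| Jin [1] | $\theta$ and history | worst case | $\widetilde\Theta(K^{1/4}\sqrt{dT})$ |
| Thompson sampling [6, 8] | history | Gaussian | $\widetilde O(\sqrt{dT})$ |
| Theorem 3 | history | log-concave | $\widetilde O(\sqrt{dT})$ |
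| Lower bound: Theorem 1 | history | i.i.d., not log-concave | $\widetilde\Omega(K^{1/4}\sqrt{dT})$ |

## 2 Problem Setting

Fix a probability measure $P$ on $[-1,1]$. Let $\xi\sim P^{\otimes d}$ and $\theta=\xi/\sqrt d$, so that $\|\theta\|\le1$. Write $H_{t-1}$ for the menus, actions and rewards before round $t$. Round $t$ has three steps.

1. The menu $(x_{t,1},\dots,x_{t,K})=Q_t(H_{t-1})\in(B_2^d)^K$ is displayed. Its entries need not be distinct.
2. The learner selects an entry $x_t$.
3. The reward $Y_t=x_t^\top\theta+\varepsilon_t$ is revealed, with fresh noise $\varepsilon_t\sim\mathcal N(0,1)$.

We call a sequence $Q=(Q_t)$ of deterministic measurable maps a *public rule*. The regret and the Bayesian value are
$$R_T=\sum_{t=1}^T\Big(\max_ix_{t,i}^\top\theta-x_t^\top\theta\Big),\qquad \mathfrak B_T(P,d,K)=\sup_{Q\text{ public}}\ \inf_\pi\ \mathbb E R_T .$$
The policy $\pi$ may depend on both $P$ and $Q$. A law on $\mathbb R$ is *log-concave* if it is a point mass or has a log-concave density.

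## 3 High Level Ideas

A public rule knows nothing that the learner does not know, but it decides what gets measured. If the prior is log-concave, so is every posterior. Otherwise, the rule can amplify the failure of log-concavity until the posterior supports many hard menus.

### 3.1 Lower Bounds

**A posterior that stays hard.** Consider a block $u$ of $b\asymp\sqrt K$ hidden bits. Suppose a hint lists random-looking candidates for $u$, where candidate $z$ is correct with probability about $1/(bz)$. This Zipf profile survives Bayesian updating. After observations carrying a small multiple of $b$ nats, about $b$ candidates still have posterior probability of order $b^{-2}$.

Collecting these candidates from $b$ blocks gives a menu of order $K$ directions, which contains a correct candidate with constant probability. The menu stays hard while a constant fraction of its directions are tested, and those tests reveal only $O(1)$ nats per block. The same blocks therefore support $\Theta(b)$ hard menus in succession. This multiplies the regret by $\sqrt b\asymp K^{1/4}$.

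**Making bits.** If $P$ is not log-concave, some Gaussian observation of precision $t$ leaves posterior variance above $1/t$. Take many coordinates and measure every direction but one with precision $t$. For suitable outcomes, the posterior is a low-temperature Curie–Weiss model, and the remaining direction is bimodal. A recursive procedure sharpens this into an almost perfect bit, using polylogarithmically many coordinates.

**Issuing the hint.** The rule must publish the candidates while the index of the correct one stays unknown to everyone. Masked sums of bits let it evaluate Boolean gates on hidden values, with a small leak at each gate. Secret sharing makes these leaks harmless. The circuit has nearly linear size, so only a polylogarithmic factor of the dimension is lost.

### 3.2 Upper Bound Part

Under a log-concave posterior, prediction errors have exponential tails. The largest of $K$ errors is therefore of order at most $\log K$ standard deviations. The hard menus above need an error of about $K^{1/4}$ standard deviations.

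## 4 Lower Bounds

**Theorem 1 (Lower bound for every non-log-concave law).** There is a universal constant $C$ with the following property. If $P$ is not log-concave, then for all $d\ge d_0(P)$, $K\ge C$ and $T\ge d^2\log^Cd$,
$$\mathfrak B_T(P,d,K)\ \ge\ \frac{\min\{K,d\}^{1/4}\sqrt{dT}}{\log^Cd}.$$

**Corollary 2 (Dichotomy).** Suppose $P$ is not a point mass. In the range of Theorem 1, with $K\le d^{O(1)}$,
$$\mathfrak B_T(P,d,K)=\begin{cases}\widetilde\Theta(\sqrt{dT})&\text{if $P$ is log-concave,}\\ \widetilde\Theta(\min\{K,d\}^{1/4}\sqrt{dT})&\text{otherwise.}\end{cases}$$
Here $\widetilde\Theta$ hides powers of $\log T$ and constants depending on $P$.

Appendix B proves Theorem 1 from lemmas established in Appendix C. Appendix D proves the corollary. The dichotomy is sensitive to arbitrarily small perturbations: the uniform density on $[-1,1]$ falls in the first case, while the density proportional to $1+\epsilon x^2$ falls in the second for every fixed $\epsilon>0$.

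**Comparison with previous work:** The lower bound of [1] chooses its prior and uses menus that depend on $\theta$. Theorem 1 has neither freedom, and loses only logarithmic factors for polynomial $K$. For public rules, i.i.d. priors and polynomial $K$, we know of no earlier lower bound exceeding $\sqrt{dT}$ by more than logarithmic factors.

## 5 Algorithms

When $P$ is not log-concave, the algorithms of [1] are nearly optimal in the range of Corollary 2, although they ignore $P$ and $Q$. In the log-concave case we use Thompson sampling, which draws a parameter from the posterior and plays the best action for it.

**Theorem 3 (Upper bound for log-concave priors).** For every log-concave prior on $B_2^d$, every $K\ge2$ and every public rule, Thompson sampling satisfies
$$\mathbb ER_T\le C\log K\sqrt{dT\log(1+T/d)}.$$

The proof is in Appendix D. **Comparison with previous work:** Gaussian priors admit $\sqrt{\log K}$ in place of $\log K$ [8]. For arbitrary priors on the ball, [7] gives $O(d\sqrt{T\log T})$.

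## 6 Conclusion and Open Problems

Knowing the menu rule and an i.i.d. prior improves the rate of [1] by a polynomial factor exactly when the prior is log-concave. Our result is asymptotic: the exponent $C$ and the threshold $d_0(P)$ are large. The rule is also computationally inefficient, and it would be interesting to know whether a polynomial-time rule can force the same regret. We leave open the rates for superpolynomial $K$ and a characterization of priors with dependent coordinates.

## References

[1] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

[2] W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.

[3] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[4] D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.

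[5] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.

[6] N. Hamidi, M. Bayati. A general theory of the stochastic linear bandit and its applications. arXiv:2002.05152.

[7] N. Hamidi, M. Bayati. The elliptical potential lemma for general distributions with an application to linear Thompson sampling. arXiv:2102.07987.

[8] G. Neu, J. Olkhovskaya, M. Papini, L. Schwartz. Lifting the information ratio. NeurIPS, 2022.

[9] Y. Zhu, J. Duchi, B. Van Roy. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022.

[10] R. Ellis, C. Newman. Limit theorems for sums of dependent random variables occurring in statistical mechanics. Z. Wahrsch. Verw. Gebiete, 1978.

[11] S. Bravyi, A. Kitaev. Universal quantum computation with ideal Clifford gates and noisy ancillas. Phys. Rev. A, 2005.

[12] D. Chaum. The dining cryptographers problem. J. Cryptology, 1988.

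[13] D. Beaver. Efficient multiparty protocols using circuit randomization. CRYPTO, 1991.

[14] Y. Ishai, A. Sahai, D. Wagner. Private circuits: Securing hardware against probing attacks. CRYPTO, 2003.

[15] A. Duc, S. Dziembowski, S. Faust. Unifying leakage models: From probing attacks to noisy leakage. EUROCRYPT, 2014.

[16] J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. Comm. Math. Phys., 1993.

[17] C. T. Li, V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. IEEE Trans. Inf. Theory, 2021.

[18] A. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.

[19] J. von zur Gathen, J. Gerhard. *Modern Computer Algebra*, Chapters 8–9. Cambridge University Press.

[20] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.

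## A Related Work

**Adaptive menus.** OFUL [3] and SquareCB [4] achieve $\widetilde O(d\sqrt T)$ and $\widetilde O(\sqrt{dKT})$ against adaptive menus. Jin [1] found the optimal polynomial rate and is the closest earlier work. We take from [1] the plan of extracting many hard menus from the same coordinates.

**Bayesian linear bandits.** The analysis of Thompson sampling in [5] was extended to changing menus in [6, 7, 8]. Strongly log-concave priors are treated in [9], at the scale $d\sqrt T$. In these works, distributional assumptions are sufficient conditions. Theorem 1 shows that for i.i.d. priors log-concavity is also necessary, whatever the algorithm.

**Tools from other areas.** Lemma 4 uses the Curie–Weiss transition [10]. The plan of distilling a weak resource and then computing with it resembles magic-state distillation [11]. Lemmas 6 and 7 adapt pairwise pads [12], masked wires [13], secret-shared circuits [14] and the reduction from noisy leakage to random probing [15]. They also use a disagreement argument in the style of [16]. The two moment computations in Lemma 8 are relatives of the Poisson matching lemma [17] and of soft covering [18].

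## B Proof of the Lower Bounds

We write polylog for a quantity bounded by a universal power of $\log d$. Since $d\ge d_0(P)$, this covers all constants depending on $P$. Entropies are in nats. Set
$$n=2\lceil\log d\rceil,\qquad q=n^4,\qquad\eta=q^{-21},\qquad\kappa=2^{-10},\qquad C_1=16e^{100}.$$

To *measure* an affine function $f(\xi)=a^\top\xi+a_0$, the rule offers only the action $\sqrt{d/N}\,a$ for $N=1+\lceil d\|a\|^2\rceil$ rounds. The rewards are equivalent to one observation of $f(\xi)+\mathcal N(0,1)$, together with independent noise. Every measurement below has $\|a\|\le\text{polylog}$.

### B.1 Key Technical Lemmas

A *bit* is a pair $(s,\zeta)$, where $\zeta$ is a known affine function of some coordinates of $\xi$, and $s\in\{\pm1\}$ is a known function of the same coordinates. Its *Boolean value* is $(1-s)/2$, and its *bias* is $|\mathbb P(s=1)-1/2|$. Under the current posterior, a bit is

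- *$\rho$-soft* if its bias is at most $1/6$ and $\mathbb E[e^{(\zeta-s)^2/\rho}\mid s]\le2$;
- *clean* if its bias is at most $\eta$ and $|\zeta-s|\le\eta$ surely.

In the next two lemmas, success is determined by the measurement outcomes.

**Lemma 4 (Seed).** Suppose $P$ is not log-concave, and let $\rho>0$. A fixed finite set of measurements on finitely many fresh coordinates produces a $\rho$-soft bit with positive probability. The procedure depends only on $P$ and $\rho$.

**Lemma 5 (Sharpening).** There are universal $k,\rho_0,c>0$ such that the following holds for $\rho\le\rho_0$ and $\rho^{1/4}\le\beta\le1/6$. From $k$ independent $\rho$-soft bits, $k+1$ measurements produce, with probability at least $c\beta$, a $(\rho/2)$-soft bit of bias at most $\beta$. The measured functions and the new $\zeta$ are affine in the old $\zeta$'s, with coefficients $O(\rho^{-1/2})$ and $O(1)$ respectively.

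Let $b$ be a power of two, at least a large universal constant and at most $d$. Identify $\{0,1\}^b$ with the field $\mathbb F=\mathbb F_{2^b}$. For $a\in\mathbb F$, put $\bar a=b^{-1/2}((-1)^{a_i})_{i\le b}$. A *label* is an integer $z\in\{1,\dots,2^b-1\}$, read in binary as an element of $\mathbb F$. Define
$$h(z)=\lfloor\log_2z\rfloor,\qquad\omega(z)=\frac{2^{-h(z)}}b,\qquad f_g(z)=g_1z+g_2z^2\quad(g\in\mathbb F^2).$$
If $Z\sim\omega$, then $h(Z)$ is uniform on $\{0,\dots,b-1\}$.

The *record* of a procedure consists of its measurement outcomes and the values decoded from them.

**Lemma 6 (Leaky query).** Let $x,y,c_1,\dots,c_l$ be Boolean values of clean bits, with $l\le q$. The bits $x$ and $y$ may coincide. Two measurements, using polylog fresh clean bits, determine
$$\phi=xy\oplus c_1\oplus\dots\oplus c_l$$
except with probability $d^{-3}$. Given the argument bits, the record can be generated as follows, up to total variation $d^{-3}$. With probability $1-1/q$ it is drawn from a law depending only on $\phi$. Otherwise the query *leaks*, and the law may depend on the argument bits.

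**Lemma 7 (Private hint).** Fix $g\in\mathbb F^2$ and a *block* of $b$ independent clean bits, with Boolean values $u\in\mathbb F$ and real values $\zeta\in\mathbb R^b$. Using $b\cdot\text{polylog}$ further independent clean bits and measurements, the rule can produce a record $\mathcal R$ with distinguished parts $O$ and $w$. The law of $(u,\zeta,\mathcal R)$ is within total variation $bd^{-2}$ of an *ideal law*, which has the same $(u,\zeta)$-marginal and satisfies:

- (a) $w=u+f_g(Z)$, where $Z\sim\omega$ is independent of $(u,\zeta,O)$.
- (b) The law of $(u,\zeta,O)$ does not depend on $g$, and $H(u\mid O)\ge b\log2-\kappa b/2$.
- (c) Given $(O,w)$, the record $\mathcal R$ is independent of $(u,\zeta,Z)$.

**Lemma 8 (Lists).** Let $u\in\mathbb F$ and $O,O'$ be random, with
$$H(u\mid O,O')\ge b\log2-\kappa b,\qquad I(u;O'\mid O)\le1.$$
Independently, draw $Z\sim\omega$ and a uniform $g\in\mathbb F^2$. Put $w=u+f_g(Z)$ and $a(z)=w+f_g(z)$. Call $z$ *light* if $\mathbb P(Z=z\mid g,w,O,O')\le C_1/b^2$.

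From $(g,w,O)$ one can compute a set $S$ of at most $21b$ labels and vectors $(v_z)_{z\in S}$ such that, for every $z\in S$,
$$\|v_z\|\le1,\qquad\langle v_z,\bar a(z)\rangle\ge\tfrac34,\qquad\sum_{z'\in S}\langle v_z,v_{z'}\rangle^2\le C_1,\tag{B.1}$$
and $\mathbb P(Z\in S\text{ and }Z\text{ is light})\ge1/(2b)$.

**Lemma 9 (One group).** Take $b$ independent blocks with the ideal law, and let $\vartheta\in\mathbb R^{b^2}$ stack their vectors $\zeta/\sqrt b$. Consider the bandit in which action $x$ has mean $x^\top(\vartheta-o)$ and standard Gaussian noise, where $o$ is a known vector. Let $N$ be a positive multiple of $b^2$.

There are choices of $g$ for the blocks and a public rule with $\kappa bN$ rounds, at most $22b^2$ actions per round and action norms at most $b/\sqrt N$, such that the regret $R$ of every learner satisfies
$$0\le R\le b^2\sqrt N,\qquad\mathbb ER\ge cb^2\sqrt N.$$

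### B.2 Proof of Theorem 1

**Making clean bits.** We may assume $\rho_0\le6^{-4}$. Start from $\rho_0$-soft bits given by Lemma 4, and apply Lemma 5 recursively with $\beta=1/6$ until $\rho\le(\eta/2)^4$. Then apply it once more with $\beta=\eta/2$. Every failed attempt is repeated on fresh coordinates.

Let the cost be the number of coordinates and measurements used. There are $O(\log(1/\eta))$ levels. Each multiplies the expected cost by $O(1)$, except the last, which multiplies it by $O(1/\eta)$. Hence one final bit has expected cost polylog, and all coefficient vectors have norm at most polylog.

By Markov's inequality, a budget of $d$ yields $d_1\ge d/\text{polylog}$ final bits with probability at least $1/2$. If the budget runs out, the rule offers only the zero action from then on.

Condition on a successful history. Different final bits use disjoint coordinates and were never measured together, so they are independent. Each satisfies
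$$\mathbb P(|\zeta-s|>\eta)\le2e^{-32/\eta^2}\le d^{-3}.$$
Conditioning these events away makes the bits clean, at total variation cost at most $d^{-2}$. All later rewards depend on $\theta$ only through these bits.

**Issuing hints.** The supply suffices to apply Lemma 7 to blocks of total length $d_2\ge d/\text{polylog}$. Let $b$ be the largest power of two with $22b^2\le\min\{K,d_2\}$. Form $G=\lfloor d_2/b^2\rfloor$ groups of $b$ blocks, and apply Lemma 7 to each block, with $g$ chosen as in Lemma 9. The joint law of the blocks and records is within $o(1)$ of the product of the ideal laws. So far we have used $d^2\cdot\text{polylog}\le T/2$ rounds.

**Collecting regret.** Let $N$ be the largest multiple of $b^2$ with $\kappa bNG\le T/2$. Then $N\asymp T/(bG)$ and $N\ge Tb/(2d)$.

For each group, $\vartheta=M\theta+o$ with known $M$ and $o$. The rows of $M$ have disjoint supports, so $\|M\|_{\rm op}^2\le d\cdot\text{polylog}/b$. Run Lemma 9 on the groups in turn, realizing its action $x$ as $M^\top x$. This action has the required mean and is feasible, because
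$$\|M^\top x\|^2\le\frac{db\cdot\text{polylog}}N\le\frac{d^2\cdot\text{polylog}}T\le1 .$$
Pad the menus by repetition, and offer only the zero action in unused rounds.

Under the ideal law, the other groups supply only independent randomness. The total regret therefore lies in $[0,Gb^2\sqrt N]$ and has mean at least $cGb^2\sqrt N$. Couple the real and ideal experiments so that they agree with probability $1-o(1)$. Since regret is nonnegative,
$$\mathbb ER_T\ge\tfrac12(c-o(1))\,Gb^2\sqrt N\ge c'\sqrt{b\,d_2T}.$$
Finally, $b\asymp\sqrt{\min\{K,d_2\}}$ gives the theorem. Every step uses only the history and distributions computable from it, so the rule is public. ∎

## C Proofs of the Lower Bound Lemmas

We use two standard facts. A centered $\sigma^2$-subGaussian variable $X$ satisfies $\mathbb Ee^{X^2/(4\sigma^2)}\le\sqrt2$. A likelihood ratio $r=d\mu/d\mu'$ satisfies, for $t>0$,
$$\mu(r\le t)\le t,\qquad\mu(\log r\ge t)\le\frac{\mathrm{KL}(\mu\|\mu')+1}t.\tag{C.1}$$

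### C.1 Proof of Lemma 4

Let $P_{t,y}(dx)\propto e^{-t(x-y)^2/2}P(dx)$. The density $p_t$ of $P*\mathcal N(0,1/t)$ satisfies
$$(\log p_t)''(y)=t^2\operatorname{Var}(P_{t,y})-t.$$
Weak limits of log-concave laws are log-concave, so some $p_t$ is not log-concave. Fix $t,y$ with $V:=\operatorname{Var}(P_{t,y})>1/t$.

Let $J$ be the Cramér rate function of the difference of two independent draws from $P_{t,y}$. It is even, lower semicontinuous and infinite outside $[-2,2]$. Near zero, $J(x)=x^2/(4V)+o(x^2)$. The convex function
$$\psi(\beta)=\max_x\{\beta x^2/4-J(x)\}$$
is therefore positive for $\beta>1/V$. Choose $\beta\in(1/V,t)$ at which $\psi$ is differentiable. Every maximizer has $x^2/4=\psi'(\beta)$, so the maximizers are $\pm x_*$ for some $x_*>0$.

Take $2N$ coordinates and define
$$e=\frac{(1,-1,\dots,1,-1)}{\sqrt{2N}},\qquad m=\frac1N\sum_{i\le N}(\xi_{2i-1}-\xi_{2i}),\qquad D=(tI-\beta ee^\top)^{1/2}.$$
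Measure the entries of $D\xi$. Since $e\perp\mathbf 1$, the likelihood of the outcome $yD\mathbf 1$ is proportional to
$$\exp\big(-t\|\xi-y\mathbf 1\|^2/2+N\beta m^2/4\big).$$
At this outcome the posterior is $P_{t,y}^{\otimes2N}$ tilted by $e^{N\beta m^2/4}$, under which $m$ is symmetric. By Cramér's theorem and Varadhan's lemma, $m$ obeys a large deviation principle with rate $\psi(\beta)+J(x)-\beta x^2/4$. Hence $\zeta=m/x_*$ converges in law to a uniform sign.

Let $s=\operatorname{sign}\zeta$, with $s=1$ at zero. As $|\zeta|\le2/x_*$, both conditions for a $\rho$-soft bit hold strictly when $N$ is large. The posterior is continuous in total variation as a function of the outcome. The conditions therefore hold on an open set of outcomes, which has positive probability. ∎

### C.2 Proof of Lemma 5

**Centering.** The conditional means $\mathbb E[\zeta_i\mid s_i=\pm1]$ lie within $\sqrt\rho$ of $\pm1$. Apply to $\zeta_i$ the affine map sending them to $\pm1$, whose slope is at most two. Given the signs, the errors $e_i=\zeta_i-s_i$ are now independent, centered and $\sigma^2$-subGaussian, where $\sigma^2=C'\rho$ for a universal $C'$.

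Put $\tau^2=\sqrt k\,\sigma^2$ and $\rho_1=48\tau^2/k$. Fix an odd $k\ge17$ large enough that $\rho_1\le\rho/4$. Constants below may depend on $k$.

**Merging.** Let $\Pi$ project $\mathbb R^k$ onto $\mathbf 1^\perp$. Measure the entries of $\Pi\zeta/\tau$, and accept if the outcome $y$ has $\|y\|\le1$. Let $s^*$ be the majority sign, let $\zeta^*$ be the average of the $\zeta_i$, and put $e^*=\zeta^*-s^*$. The likelihood is proportional to
$$F=\exp(-\|y-\Pi\zeta/\tau\|^2/2)\le1.$$

If the signs $s$ are unanimous, then $\Pi\zeta=\Pi e$, and Jensen's inequality gives $\mathbb E[F\mid s]\ge e^{-1-\sqrt k}$. Each unanimous pattern has probability at least $3^{-k}$. Thus the acceptance probability and both quantities $\mathbb E[F\mathbf 1_{\{s^*=\pm1\}}]$ are bounded below by positive constants.

Given unanimous signs, $e^*$ is $(\sigma^2/k)$-subGaussian before the measurement. Afterwards,
$$\mathbb E\big[e^{k(e^*)^2/(4\sigma^2)}\mid s,y\big]\le\sqrt2\,e^{1+\sqrt k}\le e^{2\sqrt k}.$$
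Jensen's inequality with exponent $1/(12\sqrt k)$ gives $\mathbb E[e^{(e^*)^2/\rho_1}\mid s,y]\le e^{1/6}<1.2$.

Suppose instead that $j\ge1$ signs differ from the majority. Then $\|\Pi s\|^2\ge2j$, so
$$F\le\exp\Big(-\frac j{3\tau^2}+\frac12+\frac{\|e\|^2}{2\tau^2}\Big),\qquad\frac{(e^*)^2}{\rho_1}\le\frac{4j+2\|e\|^2}{48\tau^2}.$$
Since $\tau^2\ge4\sigma^2$, these bounds imply
$$\mathbb E[Fe^{(e^*)^2/\rho_1}\mid s]\le2^{k/2}e^{1/2-1/(4\tau^2)},$$
which tends to zero with $\rho$. For small $\rho_0$, combining the two cases gives
$$\mathbb E[e^{(e^*)^2/\rho_1}\mid s^*,y]\le1.3.\tag{C.2}$$

**Balancing.** Write the current odds of $s^*=1$ as $e^{-2y_*}$, where $y_*=O(1)$. Measure $\zeta^*$, and accept if the outcome $y_0$ has $|y_0-y_*|\le\beta$. This has probability $\Omega(\beta)$.

The new likelihood is proportional to $e^{y_0s^*}F'$, where
$$F'=\frac{e^{-(y_0-s^*-e^*)^2/2}}{e^{-(y_0-s^*)^2/2}}=1+O(|e^*|).$$
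The log-odds become $2(y_0-y_*)+O(\sqrt\rho)$. This is at most $3\beta$ in absolute value, so the bias is at most $\beta$. By Cauchy–Schwarz and (C.2), the new conditional mean of $e^{(e^*)^2/(2\rho_1)}$ given $s^*$ is at most $\sqrt{1.3}\,(1+O(\sqrt\rho))\le2$. Since $2\rho_1\le\rho/2$, the lemma follows. ∎

### C.3 Proof of Lemma 6

Take a fresh Boolean value $c_0$, and let $U_1$ and $U_2$ be sums of $q^6$ and $q^{18}$ fresh Boolean values. Define the integers
$$S_1=x+y+c_0+2U_1,\qquad S_2=U_1+\mathbf 1_{\{S_1\text{ even}\}}(x+y)+\sum_{i=1}^lc_i+2U_2.$$
Checking the cases $x=y$ and $x\ne y$ shows that $\phi\equiv\lfloor S_1/2\rfloor+S_2\pmod2$.

Let $\widetilde S_1,\widetilde S_2$ be the same sums with each Boolean value $(1-s)/2$ replaced by $(1-\zeta)/2$. Measure $\widetilde S_1\log d$, divide by $\log d$ and round. This supplies the indicator in $S_2$. Then do the same for $\widetilde S_2$.

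At total variation cost $d^{-3}$, condition both noises to have absolute value at most $\frac14\log d$. Since $|\widetilde S_i-S_i|=O(q^{18}\eta)$, both roundings are now correct.

For a sum $U$ of $N$ independent Bernoulli variables with means in $[1/3,2/3]$, unimodality gives
$$\mathrm{TV}(U,U+1)=\max_j\mathbb P(U=j)=O(N^{-1/2}).$$
Hence $S_1$ is within total variation $O(q^{-3})$ of $c_0+2U_1$. Given everything except the bits in $U_2$, the variable $S_2$ is within $O(q^6\cdot q^{-9})$ of
$$\big((\phi+\lfloor S_1/2\rfloor)\bmod2\big)+2U_2.$$
So the law of $(S_1,S_2)$ is within $O(q^{-3})$ of a law depending only on $\phi$. It depends on the arguments only through $(x+y,\sum_{i\ge1}c_i)$, which takes $O(q)$ values. For fixed $\phi$, the pointwise minimum of these laws therefore has mass $1-O(q^{-2})$.

Given all the bits, outcome $i$ is $S_i\log d$ plus a truncated Gaussian shifted by $O(q^{18}\eta\log d)=O(q^{-2})$. All these shifted densities dominate one function of integral $1-O(q^{-2})$.

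Consequently, the law of the record dominates a measure that depends only on $\phi$ and has mass at least $1-1/q$. Scale this measure to mass exactly $1-1/q$, and use the remainder when the query leaks. ∎

### C.4 Proof of Lemma 7

**Announcing a polynomial.** Let $\Phi$ be a known constant plus a sum modulo two of at most $4n^2$ monomials $\mu_j$, each of degree one or two in Boolean values. For each pair $\{j,j'\}$, let the *pad* $c_{jj'}$ be the parity of $n$ fresh bits. Use Lemma 6 to query
$$\phi_j=\mu_j\oplus\bigoplus_{j'\ne j}c_{jj'}$$
for every $j$. The answers determine $\Phi$.

Let $\Lambda$ be the set of queries that leak. The bits of pads touching $\Lambda$ can be sampled from their known laws. Each other pad is within $(2\eta)^n$ of uniform. If these pads are uniform, then $(\phi_j)_{j\notin\Lambda}$ is uniform subject to its sum, and that sum is determined by $\Phi$ and $(\phi_j)_{j\in\Lambda}$.

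Thus, up to error $d^{-3}\cdot\text{polylog}$, the record can be generated from the value of $\Phi$, the set $\Lambda$, and the bits occurring in leaked monomials. We call those bits *exposed*.

**The circuit.** A label $Z\sim\omega$ can be generated from uniform bits with $O(b\log b)$ gates, by choosing its leading position and then its lower digits. Multiplication in $\mathbb F$ has circuits of size $b\cdot\operatorname{polylog}b$ [19]. So $w=u+f_g(Z)$ has a circuit of size $b\cdot\text{polylog}$, with fan-in and fan-out at most two and with distinct inputs at each gate. Before entering this circuit, each $u_i$ passes through a *buffer* of $n$ identity gates. The bits used by the buffers are allocated independently of $g$.

Every node $e$ has a public value $p_e$ and a hidden value $\lambda_e$, and carries $p_e\oplus\lambda_e$. A *mask* is the parity of $n$ fresh bits, called its *shares*.

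- At the input $u_i$, we have $p_e=0$ and $\lambda_e=u_i$.
- At a random input, $p_e=0$ and $\lambda_e$ is a mask.
- At an internal gate, $\lambda_e$ is a mask.
- At an output gate, $\lambda_e=0$.

Process the gates in order. For a gate $e$ with inputs $e',e''$, announce
$$p_e=\lambda_e\oplus\operatorname{gate}(p_{e'}\oplus\lambda_{e'},\ p_{e''}\oplus\lambda_{e''}),$$
and likewise for gates with fewer inputs. This polynomial has at most $n^2+3n$ monomials, each containing at most one share of any mask. The output announcements give $w$. Let $O$ be the record of the buffers, including their public values.

**Removing the dependence between masks and shares.** Toss the leak coins for all possible monomials in advance. A mask occurs in at most three announcements. The probability that at least $n/2$ of its shares are exposed is therefore at most $(12n^2/q)^{n/2}\le d^{-3}$.

If this happens for no mask, then given the coins and the exposed shares, the masks are independent and each is within $(2\eta)^{n/2}$ of uniform. Unexposed shares affect the record only through the masks. We may therefore replace the masks by uniform bits independent of all shares, coins and $(u,\zeta)$.

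After this replacement, the following objects are mutually independent: the pair $(u,\zeta)$, the label $Z\sim\omega$, the shares, the coins, and the public values of the internal gates, which are uniform.

This gives (a) and the first part of (b). The buffers are independent of one another, and the record of buffer $i$ depends on $u_i$ only when $u_i$ is exposed. Hence
$$b\log2-H(u\mid O)\le b(4\eta^2+1/q)\le\kappa b/2.$$

**Separating the block from the rest of the record.** Fix one buffer and condition on its public values. Let $X_0$ be its input bit. For $1\le j\le n$, let $X_j$ be the shares of its $j$th mask and $\Lambda_j$ the leak set of its $j$th gate. These variables are independent, and $\mathbb P(\Lambda_j\ne\emptyset)\le1/100$. The record of gate $j$ depends only on $(X_{j-1},X_j,\Lambda_j)$. It does not depend on $(X_{j-1},X_j)$ if $\Lambda_j=\emptyset$.

Given the buffer's record, draw a conditionally independent copy $(X',\Lambda')$ of $(X,\Lambda)$. Each copy has the original marginal law. Except with probability $2\cdot2^n100^{-n/2}\le d^{-3}$, both have fewer than $n/2$ nonempty leak sets. There is then a first $j$ with $\Lambda_j=\Lambda'_j=\emptyset$.

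Exchange $(X_j,\dots,X_n,\Lambda_{j+1},\dots,\Lambda_n)$ between the two copies. This map is an involution. It preserves their joint posterior, because the only likelihood factor crossing position $j$ is constant. It fixes $X_0$ and replaces $X_n$ by $X_n'$. Thus resampling $X_n$ from its law given the buffer's record changes the joint law of $X_0$, that record and $X_n$ by at most $d^{-3}$.

Do this for every buffer, and call the result the ideal law. The rest of the record depends on the buffers only through $O$, $w$ and their last shares. It is now generated from $(O,w)$ and independent randomness, which proves (c). The law of $(u,\zeta,O,Z)$ is unchanged. All errors sum to $bd^{-3}\cdot\text{polylog}\le bd^{-2}$. ∎

### C.5 Proof of Lemma 8

**The list.** Define
$$\ell(a)=2^b\,\mathbb P(u=a\mid O),\qquad\ell'(a)=2^b\,\mathbb P(u=a\mid O,O'),\qquad\Sigma=\mathbb E[\bar u\bar u^\top\mid O].$$
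Then $\mathbb E\log\ell(u)\le\mathbb E\log\ell'(u)\le\kappa b$. Let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue above $1/(\kappa b)$. Its rank is at most $\kappa b$. Put
$$v_z=(I-\Pi)\bar a(z),\qquad S_0=\{z:2^{h(z)}\le b\,\ell(a(z))\}.$$
If $|S_0|>21b$, let $S$ be empty. Otherwise, let $S$ consist of those $z\in S_0$ with $\|v_z\|^2\ge3/4$ and $\sum_{z'\in S_0}\langle v_z,v_{z'}\rangle^2\le C_1$. Then (B.1) holds.

**A typical observation.** For uniform $a$ and a standard Gaussian vector $G$, with $\Pi$ fixed,
$$\mathbb E_ae^{b\|\Pi\bar a\|^2/4}=\mathbb E_G\mathbb E_ae^{\sqrt{b/2}\,\langle\Pi G,\bar a\rangle}\le\mathbb E_Ge^{\|\Pi G\|^2/4}\le2^{\kappa b/2}.$$
The Donsker–Varadhan inequality, applied given $O$, yields $\mathbb E\|\Pi\bar u\|^2\le8\kappa$.

Let $E$ be the event that all four of the following conditions hold:

1. $\|\Pi\bar u\|^2\le1/4$;
2. $1\le b\,\ell(u)<2^{b/2}$;
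3. $\ell'(u)\le e^{100}\ell(u)$;
4. $\mathbb P(\ell'(u)\le2^{b/2}\mid O,O')\ge1/2$.

By Markov's inequality and (C.1), for large $b$ their failure probabilities are at most $1/32$, $0.02$, $0.02$ and $0.02$. Thus $\mathbb P(E)\ge0.9$.

Let $E'$ be the intersection of $E$ with $\{h(Z)=\lfloor\log_2(b\,\ell(u))\rfloor\}$. Independence of $Z$ gives $\mathbb P(E')\ge0.9/b$. On $E'$ we have $Z\in S_0$, $h(Z)<b/2$ and $\omega(Z)\le2/(b^2\ell(u))$.

**The other candidates.** Condition on $(Z,u,O,O')$ in $E'$. For $z\ne Z$,
$$a(z)=u+g_1(z+Z)+g_2(z+Z)^2 .$$
These variables are uniform and pairwise independent. At most $2t$ labels satisfy $2^{h(z)}\le t$. Hence, for every $F\ge0$,
$$\mathbb E_g\sum_{z\in S_0\setminus\{Z\}}F(a(z))\le2b\sum_aF(a)\,2^{-b}\ell(a).$$
Taking $F=1$ shows that $|S_0|\le21b$ except with probability $0.1$. Taking $F(a)=\langle v_Z,\bar a\rangle^2$ makes the right side $2b\,v_Z^\top\Sigma v_Z\le2/\kappa$. So $\sum_{z\in S_0}\langle v_Z,v_z\rangle^2\le1+20/\kappa\le C_1$ except with probability $0.1$.

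Next consider
$$\Xi=\sum_{h(z)\ge b/2}\omega(z)\,\ell'(a(z))\,\mathbf 1_{\{\ell'(a(z))\le2^{b/2}\}}.$$
Condition 4 gives $\mathbb E_g\Xi\ge1/4$. Pairwise independence gives
$$\operatorname{Var}_g\Xi\le2^{b/2}\sum_{h(z)\ge b/2}\omega(z)^2\le2/b^2.$$
Thus $\Xi\ge1/8$ except with probability $0.1$.

Outside these three exceptional events, $Z\in S$, and its posterior probability is
$$\frac{\omega(Z)\ell'(u)}{\sum_z\omega(z)\ell'(a(z))}\le8\cdot\frac2{b^2\ell(u)}\cdot e^{100}\ell(u)=\frac{C_1}{b^2}.$$
The required probability is therefore at least $0.7\cdot0.9/b\ge1/(2b)$. ∎

### C.6 Proof of Lemma 9

A subscript $i$ refers to block $i$. Since the bits are clean, $\|\vartheta_i-\bar u_i\|\le\eta$. Put
$$B=\kappa b/2,\qquad c_1=2^{-11}C_1^{-2},\qquad\gamma=b\sqrt{c_1/N}\le1.$$

**The rule.** There are $B$ epochs, each with $N$ *free* rounds followed by $N$ *forced* rounds. At the start of an epoch, each block has a list $S_i$ and vectors $v_{i,z}$, specified below. Initialize $W_i$ as the orthogonal projector onto $o_i^\perp$.

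In a free round, offer $0$ and all vectors $\gamma W_iv_{i,z}$ with $z\in S_i$, each placed in its own block. There are at most $1+21b^2$ of them. If the learner plays $x$ in block $i$, replace $W_i$ by $W_i-xx^\top$.

Since $xx^\top\preceq W_i^2\preceq W_i$, each $W_i$ decreases and remains positive semidefinite. Thus free actions are orthogonal to $o$, and
$$\sum_{\text{free}}x_tx_t^\top\preceq I,\qquad\sum_i\operatorname{tr}(I-W_i)\le b+N\gamma^2\le2c_1b^2.\tag{C.3}$$

After the free rounds, write $I-\sum_{\text{free}}x_tx_t^\top=\sum_{l=1}^{b^2}\lambda_le_le_l^\top$ in a measurably chosen orthonormal eigenbasis. For each $l$, offer only $b\sqrt{\lambda_l/N}\,e_l$ for $N/b^2$ rounds. Over the whole epoch, $\sum_tx_tx_t^\top=I$.

**The learner cannot change the information.** Let $X_j=\sum_tx_t(Y_t+x_t^\top o)$, summed over epoch $j$. Then $X_j=\vartheta+\sum_tx_t\varepsilon_t$. For every fixed $y$, the exponential martingale
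$$\exp\Big(\sum_ty^\top x_t\varepsilon_t-\frac12\sum_t(y^\top x_t)^2\Big)$$
has conditional mean one, and its second sum equals $\|y\|^2$. Hence $X_j-\vartheta$ is standard Gaussian, independent of the hidden variables and of the earlier history.

The likelihood of the epoch is proportional to $\exp(\vartheta^\top X_j-\|\vartheta\|^2/2)$. By Lemma 7(c), given the history $\mathcal H_j$ through the end of epoch $j$, the blocks are independent. Moreover, the posterior of $Z_i$ equals its posterior given $(w_i,O_i,X_{1,i},\dots,X_{j,i})$.

Given the earlier observations, $X_{j,i}$ carries at most $\mathbb E\|\vartheta_i\|^2/2\le1$ nat about $u_i$. By Lemma 7(a) and (b), Lemma 8 applies with
$$O=(O_i,X_{1,i},\dots,X_{j-1,i}),\qquad O'=X_{j,i}.$$
Use its list in epoch $j$. Let $\alpha_{ij}$ be the probability that $Z_i$ is listed and light. This probability does not depend on the learner. By averaging, fix $g$ in each block so that
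$$\frac1B\sum_{j=1}^B\sum_{i=1}^b\alpha_{ij}\ge\frac12.\tag{C.4}$$

**A good action is often available.** Fix a free round of epoch $j$. Call $z\in S_i$ *spent* if $v_{i,z}^\top(I-W_i)v_{i,z}>1/16$. If block $i$ has $m_i$ spent labels, then Cauchy–Schwarz and (B.1) give
$$\frac{m_i}{16}\le\Big\langle I-W_i,\sum_{z\text{ spent}}v_{i,z}v_{i,z}^\top\Big\rangle\le\sqrt{\operatorname{tr}(I-W_i)\cdot C_1m_i}.$$
By (C.3), $\sum_im_i\le512C_1c_1b^2$.

Call block $i$ *live* if $Z_i$ is listed, light and not spent. The sets of listed, light and spent labels are determined by $\mathcal H_j$. The spent light labels have total posterior mass at most $512C_1^2c_1=1/4$. Therefore
$$\sum_i\mathbb P(i\text{ is live})\ge\sum_i\alpha_{ij}-\frac14.$$
Given $\mathcal H_j$, the events that the blocks are live are independent, and their probabilities sum to some $p\le21C_1$. At least one occurs with conditional probability at least $1-e^{-p}\ge p/(22C_1)$.

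If block $i$ is live, then $v=v_{i,Z_i}$ satisfies $\|(I-W_i)v\|\le1/4$, so
$$v^\top W_i\vartheta_i\ge\frac34-\eta-\frac{1+\eta}4\ge\frac14.$$
The best mean reward is always nonnegative, because $0$ is offered. By (C.4), its expectation, averaged over all free rounds, is at least $\gamma/(352C_1)$.

**The learner earns little.** In each epoch, (C.3) gives
$$\sum_{\text{free}}x_t^\top\vartheta\le\sqrt N\,\|\vartheta\|\le2\sqrt{Nb}=N\gamma\cdot\frac2{\sqrt{c_1b}}.$$
For $b$ above a universal constant, this is at most $N\gamma/(704C_1)$. Hence
$$\mathbb ER\ge\frac{BN\gamma}{704C_1}=cb^2\sqrt N.$$
Forced rounds have no regret, and a free round has regret at most $4\gamma$. Thus $R\le4BN\gamma\le b^2\sqrt N$. ∎

## D Proof of the Upper Bounds

### D.1 Proof of Theorem 3

Let $\bar\theta_t$ and $\Gamma_t$ be the posterior mean and covariance before round $t$. We use the potential lemma of Hamidi and Bayati [7]: if $\|\theta\|\le1$, $\|x_t\|\le1$ and the noise variance is at most one, then
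$$\mathbb E\sum_{t=1}^Tx_t^\top\Gamma_tx_t\le2\log\det(I+T\Gamma_1).$$
Since $\operatorname{tr}\Gamma_1\le1$, the right side is at most $2d\log(1+T/d)$.

Under a public rule, the posterior is proportional to the prior times a Gaussian likelihood, so it is log-concave. The variables
$$U_i=\frac{x_{t,i}^\top(\theta-\bar\theta_t)}{\sqrt{x_{t,i}^\top\Gamma_tx_{t,i}}},$$
with $0/0=0$, are conditionally centered and log-concave, with variance at most one. They satisfy $\mathbb P_t(|U_i|>r)\le e^{1-r}$ [20], so $\mathbb E_t\max_iU_i^2\le C\log^2K$.

Given the history, $x_t$ is independent of $\theta$ and has the same law as the optimal action $x_t^*$. By Cauchy–Schwarz,
$$\mathbb E_t[(x_t^*-x_t)^\top\theta]=\mathbb E_t[(x_t^*)^\top(\theta-\bar\theta_t)]\le C\log K\sqrt{\mathbb E_t[x_t^\top\Gamma_tx_t]}.$$
Summing over $t$ and applying Cauchy–Schwarz and the potential lemma proves the theorem. ∎

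### D.2 Proof of Corollary 2

For every $\|\theta\|\le1$ and every adaptive menu mechanism, Jin [1] proves expected regret at most
$$C[K\log(2KT+1)]^{1/4}\sqrt{dT\log(1+T/d)}\qquad(2\le K\le d\le T),$$
and at most $C\log(2dT)\sqrt{dT}\,(d\log K)^{1/4}$ when $K,T\ge d$. Together with Theorem 1, this proves the second case.

In the first case, Theorem 3 gives the upper bound. For the lower bound, put $N=\lfloor2T/d\rfloor$. For each $i\le d/2$, offer $\pm\sqrt{d/(4N)}\,(e_{2i-1}-e_{2i})$ for $N$ rounds. These rewards amount to one observation of $\Delta/2+\mathcal N(0,1)$, where $\Delta=\xi_{2i-1}-\xi_{2i}$ is symmetric and not almost surely zero.

Every guess of the sign of $\Delta$ from this observation has $\mathbb E[|\Delta|\mathbf 1_{\{\text{wrong}\}}]\ge c_P>0$. Each round therefore has expected regret at least $c_P/\sqrt N$, and the total is $\Omega(\sqrt{dT})$. ∎
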